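# P-Completeness of Weak Proper Learning of Halfspaces without Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A halfspace consistent with a noise-free sample can be found by linear programming, and this task is P-complete. The classical reductions, however, depend on every single example being classified correctly. They leave open whether a fast parallel algorithm can reach 99% agreement, or even 51%.

We prove that for some constant $c>0$ it is P-complete, under deterministic logspace reductions, to distinguish samples from $\{0,1\}^n$ that some halfspace labels *perfectly* from samples on which no halfspace has agreement $1/2+n^{-c}$. In the second case of our reduction, even an arbitrary Boolean function of $n^{c/2}$ halfspaces has agreement below $1/2+n^{-c/2}$. It follows that weak learning with such hypotheses is possible in randomized polylogarithmic parallel time if and only if $\mathrm P\subseteq\mathrm{RNC}$. No margin is promised: our separating halfspaces have exponentially large weights.

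The result is also a gap theorem for linear programming. It is P-complete to tell a feasible system of linear inequalities from one in which no assignment satisfies a fraction $1/2+n^{-c}$ of them. In both problems the constant $1/2$ is optimal.

## 1 Introduction

Guruswami and Raghavendra [11] showed that a small amount of adversarial noise makes it NP-hard to find a halfspace that is noticeably better than a constant function. Without noise, linear programming finds a perfect halfspace. But linear programming is as hard as any problem in P, and 51% agreement is a modest goal. Is the full strength of polynomial time needed to reach it?

We show that it is. Informally, the agreement problem has a gap from $1$ to $1/2$ for P, just as it has a gap from $1-\varepsilon$ to $1/2$ for NP.

Such a theorem cannot be obtained by removing the completeness error from an NP-hardness reduction, since that would prove $\mathrm P=\mathrm{NP}$. The reduction has to exploit the fact that the computation being encoded is deterministic. Our proof does so, and does not use the PCP theorem. The next two subsections state the result as a theorem about inequalities and as a theorem about learning.

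### 1.1 Feasible systems of linear inequalities

Dobkin, Lipton and Reiss [6] proved that linear feasibility is P-hard. Serna [23] and Megiddo [22] proved the same for approximating the optimum of a linear program. Kalai, Raz and Regev [15] used no-signaling proofs to show that approximation remains hard, under quasi-polynomial reductions, when the polytope is fixed in advance. None of these results allows an algorithm to discard a constant fraction of the constraints.

Half of the constraints of a feasible system can be satisfied in NC. Take a vector $w$ on which every nonzero left-hand side is very large in absolute value, and use the better of $w$ and $-w$. We prove that doing better by $n^{-c}$, where $n$ is the number of variables, is P-hard even if all coefficients lie in $\{0,1,-1\}$ (Corollary 8.2). We know of no published hardness result for satisfying any fixed fraction below $1$.

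### 1.2 Learning halfspaces in parallel

The hardness of weak proper learning *with* noise is due to [11] and, for real examples, independently to Feldman, Gopalan, Khot and Ponnuswami [7]. Bhattacharyya, Ghoshal and Saket [3] extended it to constant-degree polynomial threshold hypotheses. These results necessarily have imperfect completeness.

For noise-free data, Vitter and Lin [24] derived parallel hardness of proper learning from the P-hardness of linear programming. This requires enough accuracy to fit an entire given sample. Boosting does not extend it to weak learners, because boosting returns a majority of halfspaces rather than a solution to the linear program. Long and Servedio [19], Karbasi and Larsen [16], and Lyu, Wu and Yang [21] proved lower bounds for parallel boosting with a black-box weak learner. On the algorithmic side, [19] and Karmarkar, O'Carroll and Sidford [17] obtain depth polynomial in the inverse margin.

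Our main result, Theorem 8.1, arranges the examples in pairs, each with one positive and one negative point of $\{0,1\}^n$. It states that it is P-hard to distinguish the following cases:

- One halfspace labels both points of every pair correctly.
- Every halfspace gives the two points the *same* label in all but a fraction $n^{-c}$ of the pairs.

A union bound then covers every Boolean function of $n^{c/2}$ halfspaces. This includes the output of $n^{c/2}$ rounds of boosting, and threshold circuits of any depth in which at most $n^{c/2}$ gates read the input. The assumption in the resulting hardness of PAC learning, $\mathrm P\not\subseteq\mathrm{RNC}$, is necessary as well as sufficient (Corollary 8.3).

Three restrictions should be noted. The constant $c$ is very small. Unrestricted hypotheses are not covered. Finally, our construction guarantees only an exponentially small margin, so it does not answer the question of [19] about inverse-polynomial margins.

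## 2 Preliminaries

A halfspace is a set $\{x: w\cdot x\ge\theta\}$. Samples and lists are counted with multiplicity, and all statements concern sufficiently large $n$.

**Definition 2.1.** The *agreement* of a Boolean function with a labeled sample is the fraction of examples that it labels correctly. Following [11], HS-MA$(1,s)$ is the problem of distinguishing samples from $\{0,1\}^n$ on which some halfspace has agreement $1$ from those on which every halfspace has agreement less than $s$.

**Definition 2.2.** A halfspace *splits* a pair $(x^+,x^-)$ if it contains exactly one of the two points. A list of pairs is *separable* if some $w$ satisfies $w\cdot x^+>0>w\cdot x^-$ for every pair. It is *$\delta$-unsplittable* if every halfspace splits at most a fraction $\delta$ of the pairs. HS-PAIR$(\delta)$ is the problem of distinguishing these two cases for pairs from $\{0,1\}^n$.

We reduce from the circuit value problem for NAND gates.

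**Theorem 2.3** ([18, 10]). *Given indices $i_t,i'_t<t$ for $2\le t\le T$, define $z_1=0$ and $z_t=1-z_{i_t}z_{i'_t}$. Deciding whether $z_T=1$ is P-complete under logspace reductions.*

We use two results about expanders.

**Theorem 2.4** (Guruswami, Umans and Vadhan [13, Theorem 3.3]). *Let $E$ be an irreducible polynomial of degree $k$ over $\mathbb F_q$, and let $b,m$ be positive integers. For a polynomial $f$ of degree less than $k$ and $\kappa\in\mathbb F_q$, put*
$$\pi_\kappa(f)=\big((f^{b^i}\bmod E)(\kappa)\big)_{0\le i<m}.$$
*Every set $S$ of at most $b^m$ such polynomials satisfies*
$$\sum_\kappa|\pi_\kappa(S)|\ge\big(q-(k-1)(b-1)m\big)|S|.$$

**Theorem 2.5** (Healy [14]). *Let $v_1,\dots,v_k$ be a stationary random walk on a regular graph whose nontrivial normalized eigenvalues have absolute value at most $\beta<1$. For any $[0,1]$-valued functions $f_1,\dots,f_k$, the sum $\sum_j f_j(v_j)$ differs from its mean by at least $\eta k$ with probability at most $2e^{-\eta^2(1-\beta)k/4}$.*

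A *measure* is any real-valued function $\mu$ on a finite set, with negative values allowed. Its *atoms* are the points where it is nonzero, and $|\mu|$ is their number. Its *image* under a map $\phi$ is the measure $\phi\mu$ given by $(\phi\mu)(a')=\sum_{\phi(a)=a'}\mu(a)$.

**Definition 2.6.** Let $Z$ be a finite vector space over a field $F$. A *diagram over $Z$* consists of nodes and arrows. A node $v$ has a dimension $n_v$ and a linear map $U_v:Z\to F^{n_v}$. An arrow from $v$ to another node $v'$ carries a linear map $\phi$ with $U_{v'}=\phi U_v$. We often name a node by its map. Composing all the $U_v$ with a linear map $Z'\to Z$ *pulls back* the diagram to $Z'$.

**Definition 2.7.** A *section* of a diagram assigns a measure $\mu_v$ on $F^{n_v}$ to each node, so that $\mu_{v'}=\phi\mu_v$ along every arrow. It is *$K$-sparse* if $|\mu_v|\le K$ for all $v$. A measure $\mu$ on $Z$ *induces* the section $\mu_v=U_v\mu$.

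Sections are a version of the consistent super-assignments of Dinur, Kindler, Raz and Safra [5].

## 3 Overview of the Proof

We regard the weights $w$ as a proof and each example as a linear form in $w$. A pair has the shape $(A+S,A-S)$, and it is labeled correctly at threshold zero when $|A(w)|<S(w)$. As in [11], $A$ is a random combination of forms that ought to vanish. If one of them does not, then $A(w)$ should overwhelm $S(w)$, so that both examples fall on the same side.

Linear equations alone can be solved in NC, so we must also test something nonlinear. We test sparsity, by including a few random coordinates of the proof in $A$. Occasionally one of these is nonzero in the honest proof. This is the source of the completeness error in [11].

To remove this error we evaluate the circuit one gate at a time. Each coordinate introduced at stage $t$ has a *guard*, a linear form in the variables of earlier stages that is positive whenever the honest coordinate is nonzero. When a coordinate enters $A$, its guard enters $S$. Completeness is now perfect, but a dishonest proof can try to make all guards positive. We prevent this by giving each stage far more weight than the next and by ensuring that *the first error in a proof is always dense*. The noise caused by that error then dominates any guard that it corrupts.

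Section 4 builds the encoding that forces errors to be dense. It is a diagram with far fewer than $K$ nodes, in which a $K$-sparse section is determined by the nodes that read the inputs of any one gate. Its size has to be polynomial. The main point is to use hash functions with very few keys, so that the union of the supports over *all* keys is still small. Signed measures can then be glued together by linear algebra.

Verifier I turns the encoding into equations and guards. Verifier II turns these into pairs of rational examples. Verifier III moves the pairs to the hypercube. It keeps many copies of the variables and runs the test on a random copy, while the other copies supply noise that hides any inconsistency within the chosen one. All three use logarithmic space, and we enumerate their random choices.

## 4 The Encoding

We assume that the number of gates $T$ exceeds a large constant. Let $\lambda$ be the least odd integer with $\lambda^2\ge\log_2T$, and set
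$$\tau=2^{\lambda^2},\quad b=2^\lambda,\quad q=b^3,\quad K=\tau^{30},\quad m=61\lambda,\quad h=3m,\quad \varepsilon=m/b.$$
Then $T\le\tau\le T^2$ and $(2Kq)^2\le b^m$. Let $F=\mathbb F_b$, and call the elements of $\mathbb F_q$ *keys*. We write $\mathbf e_t$ for the $t$-th unit vector.

**Theorem 4.1.** *There is a diagram over $F^N$, for some $N\ge T$, with the following properties.*

- *It has at most $\tau^{24}$ nodes, each of dimension at most $5h$.*
- *For each $i,i'\le T$ it has a nonempty set $\mathcal R(i,i')$ of reading nodes. These have dimension $h+2$, and the last two coordinates of $U_vz$ are $z_i,z_{i'}$.*
- *For each $i,i'$, a $K$-sparse section that vanishes on $\mathcal R(i,i')$ vanishes everywhere.*

*The nodes, the arrows with their maps, and the vectors $U_v\mathbf e_t$ are computable in space $O(\log T)$.*

We prove the theorem after three lemmas.

Let $\gamma$ generate $F^*$. The polynomial $E=X^{b-1}-\gamma$ is irreducible over $F$ (see [12]). It remains irreducible over the cubic extension $\mathbb F_q$, because $\lambda$ is odd and hence $3\nmid b-1$. For $n<b$, identify $F^n$ with the polynomials $f\in F[X]$ of degree less than $n$. Since $f^b\equiv f(\gamma X)\pmod E$, the maps of Theorem 2.4 become
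$$\pi_\kappa(f)=\big(f(\kappa),f(\gamma\kappa),\dots,f(\gamma^{m-1}\kappa)\big)\in\mathbb F_q^m\cong F^h .$$
They are $F$-linear.

A key *isolates* $u$ in $S$ if no other member of $S$ has the same hash. The key $\kappa$ isolates at least $2|\pi_\kappa(S)|-|S|$ members. Theorem 2.4 therefore gives, for $1\le|S|\le b^m$,
$$\Pr_{u\in S,\ \kappa}[\kappa\text{ isolates }u\text{ in }S]\ge1-2\varepsilon. \tag{1}$$

**Lemma 4.2.** *Let $n<b$ and let $\mu$ be a measure with $|\mu|\le b^m$.*

*(a) If $\mu$ is defined on $F^n\times Y$ for a finite set $Y$, then $\mathbf E_\kappa|(\pi_\kappa\times\mathrm{id})\mu|\ge(1-2\varepsilon)|\mu|$. The same holds if further output coordinates are appended to $\pi_\kappa$.*

*(b) Suppose $\mu$ is defined on matrices with at most $h+2$ rows, each in $F^n$. If for every $\kappa$ its image under row-by-row application of $\pi_\kappa$ is zero, then $\mu=0$.*

*Proof.* For (a), apply (1) separately for each element of $Y$. An isolated atom gives an atom of the image, and appending coordinates preserves isolation.

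For (b), suppose $\mu\ne0$. Among the first rows of its atoms, choose a row $u_1$ that is isolated by a fraction at least $1-2\varepsilon$ of the keys. Choose $u_2$ in the same way among the second rows of the atoms whose first row is $u_1$, and continue. Since $2\varepsilon(h+2)<1$, one key isolates all the chosen rows in their respective sets. An atom with the same hash as $(u_1,u_2,\dots)$ under this key must have first row $u_1$, hence second row $u_2$, and so on. The image for this key is therefore nonzero. □

In particular, two measures with at most $2K$ atoms each are equal if they have the same images under all the $\pi_\kappa$.

**Lemma 4.3 (Gluing).** *Let $X=F^{n_1}$ and $Y=F^{n_2}$ with $n_1,n_2<b$. Given linear maps $e_1:X\to F^h$ and $e_2:Y\to F^h$, put $\phi_s=(\pi_s,e_1)$ and $\psi_r=(\pi_r,e_2)$. Suppose measures $\alpha_r$ on $X\times F^{2h}$ and $\beta_s$ on $F^{2h}\times Y$ have at most $2K$ atoms each. Suppose also that for all keys $r,s$,*
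$$(\phi_s\times\mathrm{id})\alpha_r=(\mathrm{id}\times\psi_r)\beta_s,$$
*and that this common image has at most $K$ atoms. Then there is a measure $\mu$ on $X\times Y$ with $|\mu|\le2K$ such that $(\mathrm{id}\times\psi_r)\mu=\alpha_r$ and $(\phi_s\times\mathrm{id})\mu=\beta_s$ for all $r,s$.*

*Proof.* Let $X^*$ contain the first components of the atoms of all the $\alpha_r$, and let $Y^*$ contain the second components of the atoms of all the $\beta_s$. Both sets have size at most $2Kq$. Let $\Phi$ be the real matrix that takes a measure on $X^*$ to the list of its images under the $\phi_s$. Define $\Psi$ likewise for $Y^*$ and the $\psi_r$. Both are injective by Lemma 4.2(a).

Place the $\alpha_r$ side by side to form a matrix $\alpha$ with rows indexed by $X^*$. Stack the $\beta_s$ to form a matrix $\beta$ with columns indexed by $Y^*$. The hypothesis says that $\Phi\alpha=\beta\Psi^{\mathsf T}$. Take a left inverse $\Phi^-$ of $\Phi$ and put $\mu=\Phi^-\beta$, a measure on $X^*\times Y^*$. Then
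$$\mu\Psi^{\mathsf T}=\Phi^-\Phi\alpha=\alpha,\qquad(\Phi\mu-\beta)\Psi^{\mathsf T}=\Phi\alpha-\beta\Psi^{\mathsf T}=0 .$$
Injectivity of $\Psi$ gives $\Phi\mu=\beta$, so $\mu$ has the required images.

Finally, $|\mu|\le(2Kq)^2\le b^m$. Two applications of Lemma 4.2(a) give
$$(1-2\varepsilon)^2|\mu|\le\mathbf E_{r,s}|(\phi_s\times\psi_r)\mu|\le K,$$
and hence $|\mu|\le 2K$. □

The next lemma simulates a node of dimension up to $b-1$ by nodes of dimension $O(h)$. Its two families of overlapping views are analogous to the rows and columns in a test for a product code [2].

**Lemma 4.4.** *Let $n<b$ and let $\mathcal E$ be a nonempty list of linear maps $F^n\to F^h$, called terminals. There is a diagram over $F^n$ that contains a node for each terminal, has at most $2|\mathcal E|q^{4\lambda}$ nodes, and has all dimensions at most $5h$. Every $K$-sparse section of it is induced by a measure on $F^n$ with at most $2K$ atoms.*

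*Proof.* If $n\le5h$, use the identity node with an arrow to each terminal.

Otherwise, split the coordinates as evenly as possible to write $F^n=X\times Y$. For all keys $r,s$ create a node $H_{rs}=\pi_s\times\pi_r$. Write each terminal as $e(x,y)=e_1(x)+e_2(y)$, and define $\phi_s,\psi_r$ for it as in Lemma 4.3. For each terminal $e$, add the following.

- Nodes $C_{rs}=\phi_s\times\psi_r$ and $\pi_\kappa C_{rs}$ for all keys $r,s,\kappa$, with arrows from $C_{rs}$ to $e$, to $H_{rs}$, and to each $\pi_\kappa C_{rs}$.
- For each $r$, the recursively constructed diagram over $X\times F^{2h}$ whose $q^2$ terminals are the maps $\pi_\kappa(\phi_s\times\mathrm{id})$. Pull it back along $\mathrm{id}\times\psi_r$, and identify its terminals with the nodes $\pi_\kappa C_{rs}$.
- For each $s$, the symmetric diagram over $F^{2h}\times Y$, with terminals $\pi_\kappa(\mathrm{id}\times\psi_r)$ identified in the same way.

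The recursive calls have dimension $n'\le\lceil n/2\rceil+2h$. Thus $n'-4h-1\le(n-4h-1)/2$, and the recursion has depth at most $\lambda$. If $g_j$ bounds the number of nodes per terminal at recursion depth $j$, we may take $g_0=2$ and
$$g_j=1+2q^2+2q^3g_{j-1}\le q^4g_{j-1}.$$
This proves the size bound.

Now take a $K$-sparse section and fix $e$. By induction, its restrictions to the recursive diagrams are induced by measures $\alpha_r$ and $\beta_s$ with at most $2K$ atoms. The measure $(\phi_s\times\mathrm{id})\alpha_r$ and the measure at $C_{rs}$ have the same images under all $\pi_\kappa$, so they are equal. The same is true of $(\mathrm{id}\times\psi_r)\beta_s$.

Lemma 4.3 gives a measure $\mu^e$ with at most $2K$ atoms. It induces the section on all nodes added for $e$, and hence, along the arrows, on $e$ and on all $H_{rs}$. For two terminals $e,e'$, the difference $\mu^e-\mu^{e'}$ has zero image under every $H_{rs}$. Two applications of Lemma 4.2(a) show that it is zero. So a single measure induces the whole section. □

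*Proof of Theorem 4.1.* We view $z$ as a tensor and hash one axis at a time. This has the pattern of the sum-check protocol [20] and of the iterated rank condensers of Forbes and Shpilka [8].

Let $d=2^{(\lambda-1)/2}$, $\ell=3\lambda$ and $N=d^\ell\ge\tau$, and write $F^N=(F^d)^{\otimes\ell}$. Let $I$ be the identity on $F^d$. For a key vector $\kappa=(\kappa_1,\dots,\kappa_\ell)$, let $L_0$ and $R_{\ell+1}$ be the identity on $F$, and define
$$L_j=\pi_{\kappa_j}(L_{j-1}\otimes I),\qquad R_j=\pi_{\kappa_j}(I\otimes R_{j+1}).$$
Thus $L_j$ hashes axes $1,\dots,j$ and $R_j$ hashes axes $j,\dots,\ell$. For every $\kappa$ create two *tag* nodes, $L_\ell$ and $R_1$.

Fix positions $i,i'\le T$, regarded as strings in $[d]^\ell$. For $j\ge1$, let $L_j^+$ be $L_j$ with two outputs appended: the coordinates indexed by the length-$j$ prefixes of $i$ and $i'$. Put $L_0^+=L_0$. Then $L_j^+$ is a linear function of $L_{j-1}^+\otimes I$. Define
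$$W_j=L_j^+\otimes R_{j+1}\quad(0\le j\le\ell),\qquad V_j=L_{j-1}^+\otimes I\otimes R_{j+1}\quad(1\le j\le\ell).$$
These maps have the following properties.

- Their output dimensions are at most $(h+2)dh<b$.
- $V_j$ does not depend on $\kappa_j$, and both $W_{j-1}$ and $W_j$ are linear functions of it.
- If the output of $V_j$ is viewed as a matrix with rows indexed by the outputs of $L_{j-1}^+$, then $W_{j-1}$ is obtained by applying $\pi_{\kappa_j}$ to each row.
- $W_0=R_1$ and $W_\ell z=(L_\ell z,z_i,z_{i'})$.

The *forward sweep* for $(i,i')$ consists of the following parts.

1. Nodes $\pi_rW_j$ for all $j$, all key vectors $\kappa$ and all keys $r$, with arrows from the tag $R_1$ to each $\pi_rW_0$.
2. A reading node $W_\ell$ for each $\kappa$, with arrows to the tag $L_\ell$ and to each $\pi_rW_\ell$.
3. For each $j\ge1$ and each choice of the keys other than $\kappa_j$, the diagram of Lemma 4.4 pulled back along $V_j$. Its $2q^2$ terminals are the nodes $\pi_rW_{j-1}$ and $\pi_rW_j$, as $r$ and $\kappa_j$ vary.

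The *backward sweep* is the same construction with the order of the axes reversed. It starts from the tags $L_\ell$, and its reading nodes $(R_1z,z_i,z_{i'})$ have arrows to the tags $R_1$. Our diagram contains both sweeps for every pair $(i,i')$, all sharing the same tags. The set $\mathcal R(i,i')$ consists of the reading nodes of both sweeps. The number of nodes is at most
$$T^2q^{\ell+4\lambda}2^{O(\lambda)}\le\tau^{23}2^{O(\lambda)}\le\tau^{24}.$$

Suppose a $K$-sparse section vanishes on one set $\mathcal R(i,i')$. Following the arrows, it vanishes on all tags. Consider any forward sweep. The section vanishes on its nodes $\pi_rW_0$. Assume that it vanishes on all its nodes $\pi_rW_{j-1}$, and consider one of the diagrams in item 3 for this $j$. By Lemma 4.4, the section there is induced by a measure $\mu$ with at most $2K$ atoms on the output space of $V_j$.

For every $\kappa_j$, the image of $\mu$ in the output space of $W_{j-1}$ has all its hashes equal to zero. It is therefore zero by Lemma 4.2(a). Lemma 4.2(b) now gives $\mu=0$. So the section vanishes on all these diagrams, including the nodes $\pi_rW_j$. After step $\ell$, Lemma 4.2(a) shows that it vanishes on the reading nodes as well. Backward sweeps are symmetric.

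It remains to bound the space. A node is named by $(i,i')$ and $O(\lambda)$ keys and indices of $O(\lambda)$ bits each. Field arithmetic and the entries of $\pi_\kappa$ need $O(\lambda)$ bits. Each arrow map and each vector $U_v\mathbf e_t$ is built from these by $O(\lambda)$ nested products, tensor products and block operations on matrices with fewer than $b$ rows and columns. Computing one entry recursively takes $O(\lambda)$ bits per level, for a total of $O(\lambda^2)=O(\log T)$. □

## 5 Verifier I

Take an instance of Theorem 2.3 and the diagram of Theorem 4.1. Let
$$\Omega=\{(v,a):v\text{ a node},\ a\in F^{n_v}\},$$
so that $K\le|\Omega|\le\tau^{O(1)}$. A vector in $\mathbb R^\Omega$ assigns a measure to each node. Let $\chi(z)\in\{0,1\}^\Omega$ be the section induced by the unit mass at $z$. Let $\mathrm{Sh}_t$ be the permutation of coordinates that moves $(v,a)$ to $(v,a+U_v\mathbf e_t)$. Then $\mathrm{Sh}_t\chi(z)=\chi(z+\mathbf e_t)$.

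> **Variables.** A scalar $\sigma$ and vectors $y_2,\dots,y_T\in\mathbb R^\Omega$.
>
> **Guards.** Define vectors of linear forms by $x_1=\sigma\chi(0)$ and $x_t=x_{t-1}-y_t+\mathrm{Sh}_ty_t$. The guard of $y_{t,\omega}$ is $x_{t-1,\omega}$.
>
> **Equations of stage $t$.**
> - For each arrow $\phi$ from $v$ to $v'$ and each $a'$: $\ \sum_{\phi(a)=a'}y_{t,(v,a)}-y_{t,(v',a')}=0$.
> - For each $v\in\mathcal R(i_t,i'_t)$ and each $a$: $\ y_{t,(v,a)}-g(a)\,x_{t-1,(v,a)}=0$. Here $g(a)=0$ if the last two coordinates of $a$ both equal $1$, and $g(a)=1$ otherwise.
>
> **Output form.** For a fixed node $v_0$, let $O=\sigma-\sum_a y_{T,(v_0,a)}$.

We identify each equation with its left-hand side. All these forms have coefficients in $\{0,1,-1\}$. Let $D=\tau^{O(1)}$ be the number of variables plus the number of equations, and put $\Lambda=2^{D^2}$.

**Theorem 5.1.** *The system has the following properties.*

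- *There is an assignment $w^*$ with $\sigma=1$ that satisfies the equations of every stage and has $O(w^*)=1-z_T$. Under $w^*$, every $y_{t,\omega}$ lies between $0$ and its guard, and at most $\tau^{24}$ guards per stage are nonzero.*
- *Let $u$ be any assignment with $\sigma=0$, and write $u_t$ for its value on $y_t$. Let $I_t\subseteq\Omega$ have size $K$. Suppose $\eta$ bounds the absolute values of the stage-$t$ equations at $u$, of the entries of $u_s$ for $s<t$, and of the entries of $u_t$ outside $I_t$. Then $\|u_t\|_\infty\le\Lambda\eta$.*

*Proof.* **Completeness:** Let $z^{(t)}=(z_1,\dots,z_t,0,\dots,0)\in F^N$. Assign $\sigma=1$ and $y_t=z_t\,\chi(z^{(t-1)})$. By induction, $x_t(w^*)=\chi(z^{(t)})$, which has one nonzero entry per node. Each $y_t$ is a section. At a reading node for gate $t$, the only label $a$ with a nonzero guard has $g(a)=z_t$. All the claims about $w^*$ follow.

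**Soundness:** Let $Q$ be the coefficient matrix of the stage-$t$ equations, restricted to the variables $y_{t,\omega}$ with $\omega\in I_t$. The forms $x_{t-1}$ do not involve $y_t$. So a vector in the kernel of $Q$ is a $K$-sparse section that vanishes on $\mathcal R(i_t,i'_t)$. By Theorem 4.1, $Q$ has full column rank.

The other variables contribute at most $D\eta$ to each equation. Hence every entry of $Q\,u_t|_{I_t}$ has absolute value at most $(D+1)\eta$. Choose an invertible $K\times K$ submatrix of $Q$. Its determinant is a nonzero integer, so the entries of its inverse have absolute value at most $(K-1)!$. Thus $\|u_t\|_\infty\le K!\,(D+1)\eta\le\Lambda\eta$. □

## 6 Verifier II

List the equations of all stages, the variables $y_{t,\omega}$, and the form $O$ as $F_1,\dots,F_D$. Let $t(k)$ be the stage of $F_k$, where $O$ has stage $T+1$. Set
$$p=\tau^{-27},\qquad H=D\tau^2\le D^2,\qquad\Gamma=2^{HD},\qquad\Delta=2^{D^4}.$$
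We combine the forms using the powers of one random number, as in [11, Section 5].

> - Choose $J\subseteq\Omega$ by including the elements pairwise independently, each with probability $p$. Independently choose $\rho$ uniformly from $\{2^1,\dots,2^H\}$.
> - Call all equations and $O$ *active*. Call the form $y_{t,\omega}$ active if $\omega\in J$. Define
> $$A=\sum_{k\text{ active}}\Delta^{-t(k)}\rho^kF_k,\qquad S=\Delta^{-T-2}\sigma+\Gamma\sum_{t=2}^T\Delta^{-t}\sum_{\omega\in J}x_{t-1,\omega}.$$
> - Output the pair of coefficient vectors $(A+S,\ A-S)$.

An affine hash function over a binary field generates $J$ from $O(\log T)$ bits. Each output entry is a sum of polynomially many signed powers of two, so the whole list is computable in logarithmic space. The entries lie in $(-1,1)$ and are multiples of $\Delta^{-T-2}$.

**Theorem 6.1.** *If $z_T=1$, the output of Verifier II is separable. If $z_T=0$, it is $(1/\tau)$-unsplittable.*

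*Proof.* **Completeness:** When $z_T=1$, all equations and $O$ vanish at $w^*$. Each remaining term $\rho^ky_{t,\omega}$ of $A$ lies between $0$ and the corresponding term $\Gamma x_{t-1,\omega}$ of $S$. Since $\sigma=1$, we get $0\le A(w^*)<S(w^*)$ for every choice of $J$ and $\rho$.

**Soundness:** Let $z_T=0$, and fix a halfspace $(w,\theta)$. Write $w=\sigma w^*+u$, where $\sigma$ now denotes the value of that variable in $w$. Let $I_t$ index $K$ entries of $u_t$ of largest absolute value.

Call $J$ *good* if it meets every $I_t$ and $x_{t-1,\omega}(w^*)=0$ for all $t$ and all $\omega\in J$. By Chebyshev's inequality and a union bound,
$$\Pr[J\text{ is not good}]\le\frac{T}{pK}+T\tau^{24}p\le2\tau^{-2}.$$
Fix a good $J$. Every active form other than $O$ vanishes at $w^*$, as does every guard occurring in $S$. These forms therefore take the same values at $w$ and at $u$. Put
$$\nu=\max_{k\text{ active}}\Delta^{-t(k)}|F_k(w)|.$$

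We claim that for all $t$,
$$\|u_t\|_\infty\le\Lambda\Delta^t\nu. \tag{2}$$
The stage-$t$ equations at $u$ are bounded by $\Delta^t\nu$. So is an entry of $u_t$ indexed by $J\cap I_t$, and hence so is every entry outside $I_t$. By induction, the entries of earlier stages are bounded by $\Lambda\Delta^{t-1}\nu\le\Delta^t\nu$. Theorem 5.1 with $\eta=\Delta^t\nu$ gives (2).

Since $O(w^*)=1$, we have
$$|\sigma|\le|O(w)|+|O(u)|\le\Delta^{T+1}\nu+D\Lambda\Delta^T\nu\le2\Delta^{T+1}\nu .$$
The guards of stage $t$ involve only earlier stages, so (2) gives $|x_{t-1,\omega}(u)|\le D\Lambda\Delta^{t-1}\nu$. At most $D$ guards occur in $S$, and therefore
$$|S(w)|\le(\Gamma D^2\Lambda+2)\,\nu/\Delta. \tag{3}$$

If $\nu=0$, then $S(w)=0$ and no pair with this $J$ is split. Otherwise, $A(w)-\theta$ is a polynomial in $\rho$ of degree at most $D$, and it has a coefficient of absolute value $\nu$. The pair can be split only if $|A(w)-\theta|\le|S(w)|$, where the right-hand side does not depend on $\rho$.

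Suppose this inequality held at $D+1$ values of $\rho$. These are distinct integers in $[1,2^H]$. By Lagrange interpolation and (3), every coefficient would then have absolute value at most
$$(D+1)(1+2^H)^D|S(w)|\le2^{O(D^3)}\nu/\Delta<\nu,$$
a contradiction. So at most $D$ of the $H$ values of $\rho$ give a split pair. In total, the fraction of split pairs is at most $3\tau^{-2}\le1/\tau$. □

## 7 Verifier III

The last step applies to any list of pairs in $(-1,1)^{n_0}$ whose entries are multiples of $2^{-B}$. Like the passage to the hypercube in [11], it uses copies of variables, 4-wise independent signs and an anti-concentration bound. Here the error must be inverse-polynomial while the number of random bits stays logarithmic.

A *block* has $D_1=3n_0(B+1)$ Boolean coordinates $P_{ij},P'_{ij},N_{ij}$, for $1\le i\le n_0$ and $0\le j\le B$. Given $w\in\mathbb R^{n_0}$, their intended weights are $2^{-j}w_i$, $2^{-j}w_i$ and $-2^{-j}w_i$. A *check* is a set of coordinates of one of the following three types:
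$$\{P_{ij},N_{ij}\},\qquad\{P'_{ij},N_{ij}\},\qquad\{N_{i,j-1},P_{ij},P'_{ij}\}\quad(j\ge1).$$
The intended weights of each check sum to zero, and checks of the same type are disjoint.

To encode a vector $a$ in a block, write $|a_i|=\sum_{j=1}^B\beta_{ij}2^{-j}$ in binary. Put the bit $\beta_{ij}$ in $P_{ij}$ if $a_i\ge0$, and in $N_{ij}$ otherwise. All other coordinates are zero. Call the result $\mathrm{enc}(a)$.

Place one block at each leaf of a complete tree of arity $20000$ and height $k=\lceil C\log_2(D_1/\delta)\rceil$, where $C$ is a large absolute constant. A *seed* specifies one of the three types and a sign for every check of every block. For a uniform seed, the type is uniform and, independently, the signs are uniform and 4-wise independent [1].

If there are $M$ seeds, take the degree-8 Margulis–Gabber–Galil expander on $\mathbb Z_M^2$ [9], whose nontrivial normalized eigenvalues are bounded in absolute value by a constant below $1$. The first coordinate of a vertex names a seed.

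> - Choose an input pair $(a^+,a^-)$ and a leaf, uniformly and independently. For $1\le j\le k$, *ring $j$* consists of the blocks below the leaf's ancestor of height $j$ but not below its ancestor of height $j-1$.
> - Choose $k$ seeds by a stationary walk on the expander. Choose $\xi_1,\dots,\xi_k\in\{-1,1\}$ uniformly and independently.
> - In ring $j$, consider the checks of the type given by the $j$-th seed. Set the coordinates of such a check to $1$ if that seed gives it the sign $\xi_j$. Set all other coordinates of the ring to $0$.
> - Output the pair $(x^+,x^-)$ that has these values in the rings and has $\mathrm{enc}(a^+)$ and $\mathrm{enc}(a^-)$, respectively, in the chosen leaf.

**Theorem 7.1.** *The output of Verifier III has dimension $\mathrm{poly}(n_0,B,1/\delta)$. It is computable in space logarithmic in the input length and $1/\delta$. Moreover:*

- *If the input is separable, so is the output.*
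- *If the input is $\delta$-unsplittable, the output is $2\delta$-unsplittable.*

*Proof.* There are $2^{O(k)}$ blocks. The leaf, the walk and the signs $\xi_j$ are described by $O(k)$ bits. This gives the bounds on dimension and space.

**Completeness:** Let $w$ separate the input, and give every block the intended weights. The rings contribute zero, so the value at $x^\pm$ is exactly $w\cdot a^\pm$.

**Soundness:** Fix a halfspace $(W,\theta)$ on the output coordinates. The *value* of a check is the sum of its weights. Let $s_j$ be the Euclidean norm of the vector of values of all checks below the chosen leaf's ancestor of height $j$. Thus $s_0\le s_1\le\dots\le s_k$.

Within the chosen leaf, put $w_i=W(P_{i0})$. The quantity $2W(P_{ij})-W(P_{i,j-1})$ is a signed sum of four check values. Induction on $j$ gives $|W(P_{ij})-2^{-j}w_i|\le4s_0$, and consequently $|W(N_{ij})+2^{-j}w_i|\le5s_0$. Writing $Y$ for the contribution of the rings, we obtain
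$$|W\cdot x^\pm-w\cdot a^\pm-Y|\le5D_1s_0. \tag{4}$$

**Lemma 7.2.** *Let $\theta'$ be any real number depending only on the leaf. Then*
$$\Pr\big[s_0>0\text{ and }|Y-\theta'|\le5D_1s_0\big]\le\delta/2.$$

*Proof.* Call level $j$ *growing* if $s_{j-1}\le s_j/100$. The squared norms of the children of a tree node sum to its own squared norm. So fewer than $10^4$ children have norm greater than $1/100$ of that of their parent. Reveal the leaf from the root downward. Each level is growing with conditional probability at least $1/2$. By Azuma's inequality, at least $k/4$ levels are growing, except with probability $e^{-k/8}$. Fix such a leaf, with $s_0>0$.

Let $d_j$ be the sum of the values of the checks of the chosen type in ring $j$, each multiplied by its sign under the $j$-th seed. Changing $\xi_j$ from $-1$ to $1$ increases $Y$ by $d_j$. Call a growing level *useful* if
$$s_j/4\le|d_j|\le10s_j .$$

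At a growing level, the check values in the ring have norm at least $0.99s_j$. One of the three types therefore has norm at least $s_j/2$. For this type, 4-wise independence gives $\mathbf Ed_j^4\le3(\mathbf Ed_j^2)^2$, and the Paley–Zygmund inequality gives $|d_j|\ge s_j/4$ with probability at least $3/16$. For every type, $|d_j|>10s_j$ with probability at most $1/100$. A uniform seed thus makes the level useful with probability at least $1/16-1/100>1/20$. By Theorem 2.5, at least $k/160$ levels are useful, except with probability $2^{-\Omega(k)}$.

Fix such a walk, and fix $\xi_j$ at the levels that are not useful. Consider two different settings of the remaining signs, and let $j$ be the highest level at which they differ. Since every useful level is growing, their values of $Y$ differ by at least
$$\frac{s_j}4-10s_j\sum_{i\ge1}100^{-i}\ \ge\ \frac{s_j}8\ \ge\ 10s_0 .$$
An interval of length $10D_1s_0$ therefore contains the values for at most $D_1+1$ settings. The probability in the lemma is at most
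$$e^{-k/8}+2^{-\Omega(k)}+(D_1+1)2^{-k/160},$$
which is at most $\delta/2$ when $C$ is large enough. □

We return to the theorem. The pair $(w,Y)$ is independent of the input pair. So the halfspace $(w,\theta-Y)$ splits $(a^+,a^-)$ with probability at most $\delta$.

Suppose it does not split that pair, but $(W,\theta)$ splits $(x^+,x^-)$. Then for one of the two signs, the label of $x^\pm$ differs from that of $a^\pm$. By (4), this requires $s_0>0$ and $|Y-(\theta-w\cdot a^\pm)|\le5D_1s_0$. For each fixed input pair, Lemma 7.2 bounds this probability by $\delta/2$ for each sign. The total is at most $2\delta$. □

## 8 Hardness of HS-MA without Noise: Combining the Verifiers

**Theorem 8.1 (Main Result).** *There is a constant $c>0$ such that HS-PAIR$(n^{-c})$ is P-hard under deterministic logspace many-one reductions, on lists of $\mathrm{poly}(n)$ pairs.*

*Proof.* Given a circuit with $T$ gates, apply Verifiers I and II, and then Verifier III with $\delta=1/\tau$. The parameters $n_0$ and $B$ are at most $\tau^{O(1)}$, and $\tau\le T^2$. So the composition runs in logarithmic space. It produces $\tau^{O(1)}$ pairs in dimension $n$, where $\tau\le n\le\tau^{C'}$ for an absolute constant $C'$.

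**Completeness:** If $z_T=1$, the output is separable by Theorems 6.1 and 7.1.

**Soundness:** If $z_T=0$, the same theorems show that the output is $(2/\tau)$-unsplittable. Taking $c=1/(2C')$ gives $2/\tau\le\tau^{-1/2}\le n^{-c}$. □

**Corollary 8.2.** *The following promise problems are P-complete under logspace reductions.*

*(a) HS-MA$(1,\frac12+n^{-c})$.*

*(b) Distinguishing a sample from $\{0,1\}^n$ that some halfspace labels perfectly from one on which every Boolean function of at most $n^{c/2}$ halfspaces has agreement less than $\frac12+n^{-c/2}$.*

*(c) Distinguishing a feasible system of linear inequalities in $n$ variables, with coefficients in $\{0,1,-1\}$, from one in which every assignment satisfies less than a fraction $\frac12+n^{-c}$ of them.*

*Proof.* Linear programming decides all three problems. For hardness, label each $x^+$ positive and each $x^-$ negative. If none of the halfspaces $h_1,\dots,h_k$ splits a pair, then any function of them is correct on exactly one of its two points. Its agreement is therefore at most
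$$\frac12+\frac12\sum_{i=1}^k\Pr[h_i\text{ splits a random pair}]. \tag{5}$$
This proves (a) and (b).

For (c), use the inequalities $w\cdot x^+\ge1$ and $-w\cdot x^-\ge1$. A separating vector satisfies all of them after scaling. Any $w$ that satisfies both inequalities of a pair splits that pair at threshold $0$. □

In particular, an NC algorithm that finds a halfspace with 51% agreement on every noise-free sample exists if and only if $\mathrm P=\mathrm{NC}$. Because the reduction has polynomial size, even uniform polynomial-size circuits of depth $n^{o(1)}$ for this task would give such circuits for all of P.

We finish with the statement for PAC learning. A *parallel weak learner* is a randomized algorithm that runs in $\mathrm{polylog}(n)$ time on $\mathrm{poly}(n)$ processors. It receives $\mathrm{poly}(n)$ independent examples from an arbitrary distribution on $\{0,1\}^n$, labeled without noise by a halfspace. With probability at least $2/3$, it outputs at most $n^{c/2}$ halfspaces with rational weights, some Boolean function of which has error at most $\frac12-n^{-c/2}$.

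**Corollary 8.3.** *A parallel weak learner exists if and only if $\mathrm P\subseteq\mathrm{RNC}$.*

*Proof.* Run the learner, with its time bound enforced, on the uniform distribution over the labeled examples of Theorem 8.1. Accept if one of the returned halfspaces splits more than a fraction $n^{-c}$ of the pairs. This test is in NC, and it never accepts an $n^{-c}$-unsplittable list. On a separable list, (5) shows that a successful run returns a halfspace that splits a fraction at least $2n^{-c}$ of the pairs. Hence $\mathrm P\subseteq\mathrm{RNC}$.

Conversely, fix a polynomial-time algorithm that finds a consistent halfspace. If $\mathrm P\subseteq\mathrm{RNC}$, all bits of its output can be computed in parallel with small total error probability. A halfspace consistent with $O(n)$ random examples has error at most $1/4$ with high probability [4]. □
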